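\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\tQ{\tilde{\mathbb{Q}}}
\def\tE{\tilde{\mathbb{E}}}
\def\tW{\tilde{W}}
\def\sF{\mathcal{F}}
\def\qed{\hfill$\square$\medskip}

\begin{document}
\begin{center}
{\LARGE\bf On the Size of the Cashflow in\\[2mm] Robust Utility Maximization}\\[6mm]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
Pirvu and Haussmann showed that adding a cashflow to an investor's wealth can make one portfolio optimal at all stopping times. We determine when a continuous cashflow with this property can be negligible. The market is Brownian, with a market price of risk that is bounded and bounded away from zero. The utility is smooth, non-logarithmic and subject to growth conditions. The time-integrated mean square of the cashflow has infimum zero if and only if the market is incomplete and prudence nowhere exceeds twice risk aversion. In that case, capping the unhedgeable volatility of the cashflow at $k$ times risk tolerance leaves an infimum of exact order $k^{-2}$, and for power utility we find the constant. In no case can the running maximum of the absolute cashflow tend to zero in probability.

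\section{Introduction}

In Merton's problem \cite{Mer} the investment horizon is known in advance. If the horizon is a stopping time, the optimal portfolio usually depends on which stopping time it is. Logarithmic utility is the exception. For any other investor the criterion has to be modified before a single portfolio can serve all horizons.

Choulli, Stricker and Li \cite{CSL} found such a modification for power utility by means of minimal Hellinger martingale measures. The horizon-unbiased utilities of Henderson and Hobson \cite{HH} and the forward criteria of Musiela and Zariphopoulou \cite{MZ} have a similar purpose, and Choulli and Ma \cite{CM} describe the forward utilities of HARA type.

Pirvu and Haussmann \cite{PH} keep a general utility $U$ and add a process $V$, the correction, to wealth. Their correction has finite variation. It increases when absolute prudence (Kimball \cite{Kim}) exceeds twice absolute risk aversion, and they read this part as an insurance premium. It decreases in the opposite case, and they read that part as consumption. They prove uniqueness up to trading gains in complete markets, and ask which other corrections exist in incomplete ones.

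These works construct or classify modified criteria. Our question is how close a corrected criterion can be to the original one. To our knowledge it has not been studied. We measure a continuous correction by $\E\int_0^TV_t^2dt$, and work under the assumptions of Section 2 with a non-logarithmic utility.

It turns out that consumption and premium behave very differently. Suppose the market is incomplete and prudence is everywhere at most twice risk aversion. Then a fixed myopic portfolio is \emph{exactly} optimal at all stopping times after an arbitrarily small correction. For power utility with relative risk aversion above one, this is Merton's portfolio. If instead the inequality fails at a single wealth level, however far from the initial wealth, then all corrections obey a common positive lower bound. Such a bound also holds in every complete market.

Small corrections must be very volatile in the untraded directions. We find the exact order of the trade-off between size and volatility, and for power utility the exact constant. The market coefficients may be random throughout, and no Markov structure is used.

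Three ideas are borrowed. The first-order condition in Lemma \ref{structure} is the one familiar from convex duality \cite{KLSX}. Our construction approximates a decreasing process by martingales. That supermartingales admit such approximations is due to Czichowsky and Schachermayer \cite[Theorem 2.8]{CS} and Perkowski and Ruf \cite{PR}. We need approximations orthogonal to the stocks and with a sharp rate, so we build them directly. Finally, Lemma \ref{positive} applies a separately convex function to two orthogonal martingales, as in the theory of bi-martingales of Aumann and Hart \cite{AH}.

Section 2 describes the model and Section 3 formulates the problem. Section 4 gives a lower bound that settles the complete market. Section 5 treats the incomplete market, and Section 6 computes the constant for power utility. The lemmas are proved in the Appendix.

\section{Model Description}

\subsection{Financial Market}

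We use the market of \cite{PH}. Let $W$ be an $n$-dimensional Brownian motion on $[0,T]$, with completed natural filtration $\{\sF_t\}$. The bond price is constant and $d\le n$ stocks follow
$$dS^i_t=S^i_t\Big[\alpha^i_t\,dt+\sum_{j=1}^n\sigma^{ij}_t\,dW^j_t\Big].$$
The coefficients are progressively measurable. The market is complete if $d=n$ and incomplete if $d<n$.

\medskip\noindent\textit{Standing Assumption 2.1.} The process $\alpha$ is bounded, and $\sigma\sigma^{T}$ is bounded and uniformly elliptic. The market price of risk $\theta=\sigma^T(\sigma\sigma^T)^{-1}\alpha$ satisfies $|\theta|\ge\theta_0$ for a constant $\theta_0>0$.
\medskip

The last condition is not in \cite{PH}. Lower bounds need some condition of this kind, because no correction is required when $\theta=0$. Write $\mathcal E$ for the stochastic exponential and put
$$Z=\mathcal E\Big(-\int\theta\cdot dW\Big),\qquad d\tQ=Z_T\,d\P,\qquad \tW=W+\int\theta\,dt.$$
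Then $\tW$ is a Brownian motion under $\tQ$, whose expectation we denote by $\tE$. Let $\mathcal M$ be the set of probability measures with a density in $L^2(\P)$ under which $S$ is a local martingale. It contains $\tQ$.

\subsection{Portfolio and wealth processes}

A portfolio is a predictable $S$-integrable process $\pi$. Its \emph{gains process} is $\int\pi\cdot dS$, and its \emph{wealth process} is $X=x+\int\pi\cdot dS$. The initial wealth $x>0$ is fixed. The gains processes are exactly the integrals $\int\zeta\cdot d\tW$ with $\zeta$ in the range of $\sigma^T$. A vector in the kernel of $\sigma$ is orthogonal to every such $\zeta$, and in particular to $\theta$.

\subsection{Utility Function}

The utility $U:(0,\infty)\to\mathbb R$ is $C^3$, with $U''<0$, $U'(0+)=\infty$ and $U'(\infty)=0$. Let $I$ be the inverse of $U'$. Absolute risk aversion is $\mathsf A=-U''/U'$, risk tolerance is $1/\mathsf A$, and absolute prudence is $\mathsf P=-U'''/U''$.

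\medskip\noindent\textit{Standing Assumption 2.2.} The ratio $\mathsf P/\mathsf A$ is bounded, and for some $C,\kappa>0$,
\begin{equation}\label{growth}
I(y)+y|I'(y)|+y^2|I''(y)|\le C(1+y^{-\kappa}),\qquad y>0.
\end{equation}

Condition \eqref{growth} is implied by the growth condition of \cite{PH}. The bound on $\mathsf P/\mathsf A$ is used only to construct small corrections. Power utilities satisfy both. Define
\begin{equation}\label{F}
\mathcal Lf(y)=\tfrac12y^2f''(y)+yf'(y),\qquad F=\mathcal LI=\frac{\mathsf P-2\mathsf A}{2\mathsf A^2}\circ I.
\end{equation}
Since $F=\frac y2(yI)''$ and $I(\infty)=0$, we have $F\equiv0$ exactly when $U$ is an affine function of the logarithm. We then call $U$ logarithmic.

\section{Objective}

Let $V$ be a continuous adapted process with $V_0=0$ and $\E\sup_tV_t^2<\infty$. As in \cite{PH}, a wealth process $X$ is \emph{admissible} for a stopping time $\tau\le T$ if $X_\tau+V_\tau>0$, $\E[U(X_\tau+V_\tau)^-]<\infty$, and $X$ is a supermartingale on $[0,\tau]$ under every measure in $\mathcal M$.

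\begin{definition}
The process $V$ is a \emph{correction} if there is one wealth process $X$ which, for every stopping time $\tau\le T$, is admissible and maximizes $\E U(X_\tau+V_\tau)$ among admissible wealth processes.
\end{definition}

A correction is always taken together with its optimal wealth $X$, and we write
$$\xi=X+V,\qquad Y=U'(\xi),\qquad y_0=U'(x).$$
The correction of Pirvu and Haussmann is $V^{PH}_t=\int_0^tF(y_0Z_u)|\theta_u|^2du$.

\begin{lemma}\label{structure}
If $V$ is a correction, then $\xi>0$ and there is a progressively measurable $\nu$ such that
\begin{equation}\label{foc}
Y=ZN,\qquad N=y_0\,\mathcal E\Big(-\int\nu\cdot dW\Big),\qquad\sigma\nu=0.
\end{equation}
Conversely, let $N$ have this form with $\nu$ bounded, and let $X$ be a wealth process with $\E\sup_tX_t^2<\infty$. Then $V=I(ZN)-X$ is a correction with optimal wealth $X$.
\end{lemma}
\noindent{\sc Proof:} Given in the Appendix.\qed

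Under $\tQ$ the process $N$ is a local martingale, and its covariation with any gains process is zero. For $f\in C^2$, It\^o's formula gives
\begin{equation}\label{ito}
df(Y)=-Yf'(Y)(\theta+\nu)\cdot d\tW+\big[\mathcal Lf(Y)|\theta|^2+\tfrac12Y^2f''(Y)|\nu|^2\big]dt.
\end{equation}
Hence, for some $\zeta$ in the range of $\sigma^T$,
\begin{equation}\label{dV}
dV=\big(\zeta-YI'(Y)\nu\big)\cdot d\tW+\big[F(Y)|\theta|^2+\tfrac12Y^2I''(Y)|\nu|^2\big]dt.
\end{equation}
As $-YI'(Y)=1/\mathsf A(\xi)$, the number $|\nu|$ is the unhedgeable volatility of $V$ in units of risk tolerance. It vanishes for $V^{PH}$. We put $\|V\|^2=\E\int_0^TV_t^2dt$ and study
\begin{align*}
m(x)&=\inf\{\|V\|^2: V\text{ is a correction}\},\\
m_k(x)&=\inf\{\|V\|^2: V\text{ is a correction with }|\nu|\le k\},\qquad k\ge1.
\end{align*}
Below, $c$ and $C$ are positive constants that may change from line to line. They never depend on the correction or on $k$.

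\section{The complete market bound}

The following theorem holds for all $d\le n$. It settles the complete market because there $\nu=0$.

\begin{theorem}\label{main1}
Suppose $U$ is not logarithmic. There are $c,\varepsilon>0$ such that
\begin{description}
\item[(i)] every correction satisfies $\P(\sup_t|V_t|\ge\varepsilon)\ge c$;
\item[(ii)] $m_k(x)\ge c/k^2$ for all $k\ge1$.
\end{description}
In particular, $m(x)>0$ if $d=n$.
\end{theorem}

We use two lemmas. The first forces a correction away from zero. The second bounds the speed at which it can return.

\begin{lemma}\label{excursion}
Let $s\in\{-1,1\}$ and suppose $sF(y_1)>0$ for some $y_1>0$. There are $\varepsilon,p>0$ and a compact interval $K\subset(0,\infty)$, with $y_0$ in its interior, such that every correction satisfies
\begin{equation}\label{exc}
\tQ(sV_\rho=\varepsilon)+\tE\int_0^\rho{\bf 1}_{\{sV_t\le-\varepsilon\}}dt\ge p,
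\end{equation}
where $\rho=\inf\{t: sV_t=\varepsilon\text{ or }Y_t\in\partial K\}\wedge(T/2)$.
\end{lemma}

\begin{lemma}\label{speed}
Given $\varepsilon>0$ and a compact $K\subset(0,\infty)$, there is $u_0\in(0,T/2]$ with the following property. Let $V$ be a correction with $|\nu|\le k$, where $k\ge 1$, and let $\rho\le T/2$ be a stopping time. On $\{|V_\rho|=\varepsilon,\ Y_\rho\in K\}$,
$$\tE\big[\,|V_{\rho+u}|\,\big|\,\sF_\rho\big]\ge\varepsilon/2,\qquad0\le u\le u_0/k^2.$$
\end{lemma}
\noindent{\sc Proofs:} Given in the Appendix.\qed

\noindent{\sc Proof of Theorem \ref{main1}:} Since $F\not\equiv0$, Lemma \ref{excursion} applies for some $s$. The left side of \eqref{exc} is at most $(1+T)\tQ(\sup_t|V_t|\ge\varepsilon)$. As $Z_T\in L^2(\P)$, the Cauchy--Schwarz inequality gives (i).

The second term of \eqref{exc} is at most $\varepsilon^{-1}\tE\int_0^T|V_t|dt\le C\|V\|$. Thus every correction satisfies
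\begin{equation}\label{alt}
\|V\|\ge c\qquad\text{or}\qquad\tQ(sV_\rho=\varepsilon)\ge p/2.
\end{equation}
In the second case, if $|\nu|\le k$, Lemma \ref{speed} gives $\tE|V_{\rho+u}|\ge p\varepsilon/4$ for $u\le u_0/k^2$. By Cauchy--Schwarz, $\E V_{\rho+u}^2\ge c$ for these $u$. Integrating in $u$ proves (ii).\qed

\section{The incomplete market solution}

\begin{theorem}\label{main2}
Let $d<n$ and $x>0$. Then
$$m(x)=0\quad\Longleftrightarrow\quad\mathsf P\le2\mathsf A\ \text{ on all of }(0,\infty).$$
When this holds, there are corrections $V^k\le0$, $k\ge1$, with $|\nu|\le k$ and the following properties.
\begin{description}
\item[(i)] They have the same optimal wealth $\hat X$, which is myopic: $d\hat X=\theta\cdot d\tW/\mathsf A(\hat X)$.
\item[(ii)] $\|V^k\|^2\le C/k^2$. Hence $c/k^2\le m_k(x)\le C/k^2$ unless $U$ is logarithmic.
\item[(iii)] For each stopping time $\tau\le T$, $V^k_\tau\to0$ in $L^2(\P)$ as $k\to\infty$.
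\end{description}
\end{theorem}

Necessity rests on an asymmetry. No amount of volatility, traded or untraded, can quickly remove a \emph{positive} value of $V$.

\begin{lemma}\label{positive}
Given $\varepsilon>0$ and a compact $K\subset(0,\infty)$, there are $c>0$ and $u_0\in(0,T/2]$ with the following property. Let $V$ be any correction and $\rho\le T/2$ a stopping time. On $\{V_\rho=\varepsilon,\ Y_\rho\in K\}$,
$$\tE\big[V^+_{\rho+u}\,\big|\,\sF_\rho\big]\ge c,\qquad0\le u\le u_0.$$
\end{lemma}
\noindent{\sc Proof:} Given in the Appendix.\qed

For sufficiency assume $F\le0$. The function $\phi(y)=F(y)/(yI'(y))$ equals $1-\mathsf P/(2\mathsf A)$ evaluated at $I(y)$. It is continuous, bounded and nonnegative. Let $D$ be an adapted solution of
\begin{equation}\label{D}
dD_t=-\beta_tD_t\,dt,\qquad\beta=\phi(ZD)|\theta|^2,\qquad D_0=y_0.
\end{equation}
To obtain one, approximate $\phi$ by an increasing sequence of nonnegative functions that are Lipschitz in $\log y$. The corresponding pathwise solutions are adapted and decrease along the sequence. By Dini's theorem their limit solves \eqref{D}. We have $0\le\beta\le\bar\beta$ for a constant $\bar\beta$.

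Set $\hat X=I(ZD)$. By It\^o's formula and the choice of $\beta$, $d\hat X=\theta\cdot d\tW/\mathsf A(\hat X)$, so $\hat X$ is a wealth process. By \eqref{growth}, $\sup_t\hat X_t$ has all moments.

The marginal utility of $\hat X$ is $ZD$. It fails \eqref{foc} only because $D$ is decreasing, so we replace $D$ by a nearby martingale. Project the coordinate vectors onto the kernel of $\sigma$, and let $e$ be the first nonzero projection, normalized. Then $B=\int e\cdot dW$ is a Brownian motion. For $\delta\in(0,1]$ put $v(r)=(\min\{r,(r-1)/\delta\})^+$ and solve the Lipschitz equation
\begin{equation}\label{R}
dR=\beta R\,dt+k\,v(R)\,dB,\qquad R_0=1.
\end{equation}
We have $R\ge1$, because $v$ vanishes below $1$ and $\beta\ge0$. The process $N=DR$ has the form \eqref{foc} with $\nu=-k\,v(R)e/R$, and $|\nu|\le k$. By Lemma \ref{structure},
\begin{equation}\label{Vk}
V^k=I(ZDR)-I(ZD)\in(-\hat X,0]
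\end{equation}
is a correction with optimal wealth $\hat X$.

\begin{lemma}\label{ratio}
Let $d\Gamma=\Gamma(a\,dt+\lambda\theta\cdot dW)$, with $\Gamma_0>0$, $\lambda\in\mathbb R$ and a bounded process $a$. Let $h\in C^2[1,\infty)$ be concave and nondecreasing, with $h(1)=0$ and $rh'(r)$ bounded. Then
\begin{equation}\label{energy}
\frac{k^2}2\,\E\int_0^T\Gamma\,v(R)^2|h''(R)|\,dt\le\E\int_0^T\Gamma\big[a\,h(R)+\beta Rh'(R)\big]dt.
\end{equation}
As $k\to\infty$, $R\to1$ in $\P\otimes dt$-measure, and $R_\tau\to1$ in probability for each stopping time $\tau\le T$.
\end{lemma}
\noindent{\sc Proof:} Given in the Appendix.\qed

\noindent{\sc Proof of Theorem \ref{main2}:} If $\mathsf P>2\mathsf A$ somewhere, then \eqref{alt} holds with $s=1$. In its second case Lemma \ref{positive} and Cauchy--Schwarz give $\E V_{\rho+u}^2\ge c$ for all $u\le u_0$. So $m(x)>0$.

If $\mathsf P\le2\mathsf A$ everywhere, take \eqref{Vk} with $\delta=1$. Property (i) has been shown. Since $D\ge y_0e^{-\bar\beta T}$, the bounds on $I$ and $yI'$ in \eqref{growth} give
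$$|V^k|\le C(1+Z^{-\kappa})\min\{1,\log R\}\le C(1+Z^{-\kappa})\,v(R)/R.$$
Also $(1+Z^{-\kappa})^2\le C\big(1+\mathcal E(2\kappa\int\theta\cdot dW)\big)$. Applying \eqref{energy} with $h=\log$, $a=0$ and $\lambda\in\{0,2\kappa\}$ gives $\|V^k\|^2\le C/k^2$. Thus $m(x)=0$, and Theorem \ref{main1} completes (ii). Property (iii) follows from Lemma \ref{ratio} and dominated convergence, as $|V^k_\tau|\le\sup_t\hat X_t$.\qed

\begin{remark}\rm
The convergence in (iii) is not uniform in $\tau$ unless $U$ is logarithmic. By Theorem \ref{main1}(i), each $V^k$ reaches $-\varepsilon$ with probability at least $c$. It is small because such losses are brief. Unhedgeable noise is essential here: a correction of finite variation has $\nu=0$ by \eqref{dV}, so it satisfies $\|V\|^2\ge m_1(x)>0$.
\end{remark}

When the correction of \cite{PH} is pure premium and $|\theta|$ is deterministic, its price under $\tQ$ cannot be lowered at all.

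\begin{proposition}
If $\mathsf P\ge2\mathsf A$ everywhere and $|\theta|$ is deterministic, then $\tE V_t\ge\tE V^{PH}_t$ for every correction $V$ and every $t\le T$.
\end{proposition}
\noindent{\sc Proof:} Since $F\ge0$, the function $I$ is convex. With $H=-Z_tI'(y_0Z_t)>0$ we get $\xi_t\ge I(y_0Z_t)-H(N_t-y_0)$. The variable $H$ is a function of $\int_0^t\theta\cdot d\tW$, the value of a gains process with deterministic quadratic variation. So the positive martingale $M=\tE[H|\sF_\cdot]$ is a constant plus a gains process. Then $MN$ is a positive local $\tQ$-martingale, which gives $\tE[HN_t]\le y_0\tE H$. Therefore $\tE\xi_t\ge\tE I(y_0Z_t)=x+\tE V_t^{PH}$, by \eqref{ito}. Admissibility gives $\tE X_t\le x$, and the claim follows.\qed

\section{The sharp constant for power utility}

Let $U'(z)=z^{-\gamma}$ with $\gamma\neq1$. Then $\mathsf P/\mathsf A=(\gamma+1)/\gamma$, so in an incomplete market $m(x)=0$ exactly when $\gamma>1$. In that case $\beta=\frac{\gamma-1}{2\gamma}|\theta|^2$, and $\hat X=x\,\mathcal E(\gamma^{-1}\int\theta\cdot d\tW)$ is the wealth obtained by holding the Merton proportions $\gamma^{-1}(\sigma\sigma^T)^{-1}\alpha$.

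\begin{theorem}\label{main3}
If $d<n$ and $U'(z)=z^{-\gamma}$ with $\gamma>1$, then
$$\lim_{k\to\infty}k^2m_k(x)=c_\gamma\,\E\int_0^T|\theta_t|^2\hat X_t^2\,dt,\qquad c_\gamma=\frac{2(\gamma-1)}{\gamma(\gamma+1)(\gamma+2)}.$$
\end{theorem}

For the lower bound, write the optimal wealth of a correction as
\begin{equation}\label{eta}
dX=(\gamma^{-1}X\theta+\eta)\cdot d\tW,
\end{equation}
so that $\eta$ measures the departure from the Merton proportions.

\begin{lemma}\label{verification}
Under the assumptions of Theorem \ref{main3} there are $c,C>0$ with the following property. For each $T'<T$ and each sufficiently small $\delta>0$, there are $r_\delta,C'>0$ such that, for all $k\ge1$, every correction with $|\nu|\le k$ satisfies
\begin{equation}\label{ver}
\E\int_0^{T'}\Big[(c_\gamma-C\delta)|\theta|^2X^2+c\big(1+\delta^{-1}{\bf 1}_{\{|V|\le r_\delta\xi\}}\big)|\eta|^2\Big]dt\le(k^2+C')\|V\|^2+C\delta.
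\end{equation}
\end{lemma}
\noindent{\sc Proof:} Given in the Appendix.\qed

\noindent{\sc Proof of Theorem \ref{main3}:} \emph{Upper bound.} Take \eqref{Vk} with $\delta<1$, so that $V^k=-\hat X(1-R^{-1/\gamma})$. Define $h$ by
$$h(1)=0,\qquad h'(r)=2\int_r^\infty\frac{(1-z^{-1/\gamma})^2}{v(z)^2}\,dz.$$
The integrand extends continuously to $z=1$ and is at most $\delta^2$ on $[1,1/(1-\delta)]$. Beyond that interval $v(z)=z$. So $h$ satisfies the conditions of Lemma \ref{ratio}, and
$$\lim_{\delta\to0}h'(1)=2\int_1^\infty(1-z^{-1/\gamma})^2\,\frac{dz}{z^2}=\frac4{(\gamma+1)(\gamma+2)}.$$
With $\Gamma=\hat X^2$, the left side of \eqref{energy} equals $k^2\|V^k\|^2$. The integrand on the right tends to $h'(1)\beta\hat X^2$ in measure. It is bounded in $L^2$, because $h(R)\le C\log R$ and $\E R_t\le e^{\bar\beta T}$. Hence $\limsup_kk^2m_k(x)\le h'(1)\,\E\int_0^T\beta\hat X^2dt$. Now let $\delta\to0$.

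\emph{Lower bound.} For each $k$ choose a correction with $|\nu|\le k$ and $\|V\|^2\le m_k(x)+k^{-3}$. We omit the index $k$. By the upper bound, $k^2\|V\|^2$ stays bounded. Fix $T'<T$ and work on $\Omega\times[0,T']$.

We have $V\to0$ in $L^2$ and $\E\xi_t^{-\gamma}=\E Y_t\le y_0$, so $V/\xi\to0$ in measure. By \eqref{ver}, $\eta$ is bounded in $L^2$ and
$$\limsup_{k\to\infty}\E\int_0^{T'}{\bf 1}_{\{|V|\le r_\delta\xi\}}|\eta|^2dt\le C\delta.$$
The set $\{|V|>r_\delta\xi\}$ has measure tending to zero, so $\limsup_k\E\int_0^{T'}|\eta|dt\le C\sqrt\delta$. As $\delta$ is arbitrary, $\eta\to0$ in $L^1$, and hence weakly in $L^2$.

The difference $\Delta=X-\hat X$ solves $d\Delta=(\gamma^{-1}\Delta\theta+\eta)\cdot(dW+\theta\,dt)$ with $\Delta_0=0$. By Gronwall's inequality, $\eta\mapsto\Delta$ is a bounded linear map between $L^2$ spaces of progressively measurable processes. So $X\to\hat X$ weakly. Weak lower semicontinuity and \eqref{ver} give
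$$\liminf_{k\to\infty}k^2m_k(x)\ge(c_\gamma-C\delta)\,\E\int_0^{T'}|\theta|^2\hat X^2dt-C\delta.$$
Let $\delta\to0$ and then $T'\to T$.\qed

\section{Appendix}

\noindent{\bf Proof of Lemma \ref{structure}:} Admissibility at $\inf\{t:\xi_t=0\}\wedge T$ shows that $\xi>0$. Let $\tau_j$ be the exit time of $\xi$ from $(1/j,j)$, capped at $T$. If $G$ is a bounded gains process and $\tau\le\tau_j$, then $X+\epsilon G$ is admissible for $\tau$ when $|\epsilon|$ is small. Differentiating at $\epsilon=0$ gives $\E[Y_\tau G_\tau]=0$. Thus $YG$ stopped at $\tau_j$ is a martingale.

The gains process $\int|\theta|^{-1}\theta\cdot d\tW$ is a $\tQ$-Brownian motion. Fix $u>0$, and let $G$ be this process stopped at $u$ or on leaving $(-1,1)$, whichever comes first. Then $G_u\ne0$ almost surely, and for $t\ge u$,
$$0=\E\big[(YG)_{t\wedge\tau_j}-(YG)_{u\wedge\tau_j}\,\big|\,\sF_u\big]=G_u\,\E\big[Y_{t\wedge\tau_j}-Y_{u\wedge\tau_j}\,\big|\,\sF_u\big].$$
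Dividing by $G_u$, and using continuity at time zero, we see that $Y$ is a local martingale. By martingale representation, $dY=-Y(\theta+\nu)\cdot dW$ for some $\nu$. Each $Y(S^i-S^i_0)$ is also a local martingale, which forces $\sigma(\theta+\nu)=\alpha$. So $\sigma\nu=0$, and \eqref{foc} follows because $\theta\cdot\nu=0$.

For the converse, the suprema of $Y=ZN$ and of $1/Y$ have all moments. So $\E\sup_tV_t^2<\infty$ by \eqref{growth}. The inequality $U(I(y))\ge U(1)-y$ gives $\E[U(\xi_\tau)^-]<\infty$. By Cauchy--Schwarz, $X$ is a martingale under each measure in $\mathcal M$, so it is admissible. One such measure has density $Y_T/y_0$. For any admissible $X'$, concavity therefore gives
$$\E U(X'_\tau+V_\tau)-\E U(\xi_\tau)\le\E[Y_\tau(X'_\tau-X_\tau)]\le0.$$\qed

\noindent{\bf Proof of Lemma \ref{excursion}:} Put $L=|\log(y_0/y_1)|+1$ and $K=[y_1e^{-L},y_1e^L]$. Choose $\mu>0$ and an open interval $J$ with $y_1\in J\subset K$ on which $sF\ge2\mu/\theta_0^2$. Let
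$$\chi(y)=\delta\big[\log^2(y_0/y_1)-\log^2(y/y_1)\big].$$
Take $\delta>0$ so small that $\delta(L^2+1)\le\mu T/2$, and that $|\mathcal L\chi|\le\mu/\theta_0^2$ and $|\chi'|\le|I'|/2$ on $K$. Then $\chi(y_0)=0$, $\chi\le\delta L^2$, and $\chi\le-\delta$ on $\partial K$. The derivative $\chi'$ vanishes only at $y_1$. The number $\varepsilon\le\min\{1,\delta/2\}$ will be chosen last, and the constants $C$ do not depend on it.

Set $\Lambda_t=sV_t+\chi(Y_t)-\mu t$. By \eqref{ito} and \eqref{dV}, the $\tQ$-drift of $e^{M\Lambda}$ is $Me^{M\Lambda}$ times
\begin{equation}\label{drift}
(sF+\mathcal L\chi)|\theta|^2-\mu+\frac M2|s\zeta-Y\chi'\theta|^2+\frac{Y^2}2\big[sI''+\chi''+M(sI'+\chi')^2\big]|\nu|^2,
\end{equation}
with all functions evaluated at $Y$. Fix $M$ so large that, on $K$, the square bracket is nonnegative and
$$sF+\mathcal L\chi+\tfrac M4(y\chi')^2\ge\mu/\theta_0^2.$$
The first requirement can be met because $|sI'+\chi'|\ge|I'|/2$. The second holds on $J$ for every $M>0$, and off $J$ the function $|\chi'|$ is bounded below.

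On $[0,\rho]$ we have $e^{M\Lambda}\le C$, and there are two lower bounds for \eqref{drift}. Dropping the last two terms gives $-C$. Using $|s\zeta-Y\chi'\theta|^2\ge\frac12|Y\chi'\theta|^2-|\zeta|^2$ gives $-M|\zeta|^2/2$. We use the first bound when $sV\le-\varepsilon$ and the second otherwise. After localization,
\begin{equation}\label{sub}
\tE e^{M\Lambda_\rho}\ge1-C\,\tE\int_0^\rho{\bf 1}_{\{sV\le-\varepsilon\}}dt-C\,\tE\int_0^\rho{\bf 1}_{\{sV>-\varepsilon\}}|\zeta|^2dt.
\end{equation}

To bound the last term, take $\varepsilon$ so small that $2\varepsilon|I''|\le(I')^2$ on $K$. On $[0,\rho]$ the process $((sV+\varepsilon)^+)^2$ lies in $[0,4\varepsilon^2]$. By \eqref{dV} its drift is
$$s(sV+\varepsilon)^+\big(2F|\theta|^2+Y^2I''|\nu|^2\big)+{\bf 1}_{\{sV>-\varepsilon\}}\big(|\zeta|^2+(YI')^2|\nu|^2\big),$$
which is at least ${\bf 1}_{\{sV>-\varepsilon\}}|\zeta|^2-C\varepsilon$. So the last expectation in \eqref{sub} is at most $C\varepsilon$.

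If $sV_\rho\ne\varepsilon$, then $Y_\rho\in\partial K$ or $\rho=T/2$. In both cases $\Lambda_\rho\le\varepsilon-\delta\le-\delta/2$. Hence $\tE e^{M\Lambda_\rho}\le e^{-M\delta/2}+C\,\tQ(sV_\rho=\varepsilon)$. Together with \eqref{sub}, this shows that $C$ times the left side of \eqref{exc} is at least $1-e^{-M\delta/2}-C\varepsilon$. That number is positive for small $\varepsilon$.\qed

\noindent{\bf Proof of Lemma \ref{speed}:} Since $\nu$ is bounded, $\sup_t\xi_t$ and $\sup_t|X_t|$ lie in $L^2(\P)$, so $X$ is a $\tQ$-martingale. By \eqref{growth}, so is the stochastic integral in \eqref{ito} for $f=I$. Moreover $\tE[Y_{\rho+u}^{-\kappa}|\sF_\rho]\le Y_\rho^{-\kappa}e^{Ck^2u}$. On $\{Y_\rho\in K\}$ and for $u\le\min\{k^{-2},T/2\}$, \eqref{dV} and \eqref{growth} now give
$$\big|\tE[V_{\rho+u}|\sF_\rho]-V_\rho\big|\le Ck^2\int_0^u\tE[1+Y_{\rho+t}^{-\kappa}|\sF_\rho]\,dt\le Ck^2u.$$
Choose $u_0\le\min\{1,T/2\}$ with $Cu_0\le\varepsilon/2$.\qed

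\noindent{\bf Proof of Lemma \ref{positive}:} Choose $b>1$ such that $I(y)-I(b^2y)\le\varepsilon/2$ on $K$. Work on $\{V_\rho=\varepsilon,\ Y_\rho\in K\}$ and put $a=I(b^2Y_\rho)$. Then $0<a\le C$ and $a-X_\rho\ge\varepsilon/2$. For $t\ge\rho$ let
$$H_t=(a-X_t)^+\Big(1-\frac{N_t}{bN_\rho}\Big)^+.$$
By Tanaka's formula both factors are nonnegative local $\tQ$-submartingales. Their covariation vanishes because $\langle X,N\rangle=0$. So $H$ is a local submartingale. Since $\xi>0$, we have $0\le H\le a+V^+$. As $\tE\sup_t|V_t|<\infty$, $H$ is a true submartingale.

Suppose $H_t>0$ and $Z_t\le bZ_\rho$. Then $Y_t\le b^2Y_\rho$, so $\xi_t\ge a$ and $H_t\le V_t^+$. In all cases, therefore, $H_t\le V_t^++a{\bf 1}_{\{Z_t>bZ_\rho\}}$. Since $\theta$ is bounded, Chebyshev's inequality for $\log Z$ gives $\tQ(Z_{\rho+u}>bZ_\rho|\sF_\rho)\le Cu$. Hence
$$\tE[V^+_{\rho+u}|\sF_\rho]\ge H_\rho-Cu\ge\frac\varepsilon2\Big(1-\frac1b\Big)-Cu,$$
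and it remains to take $u_0$ small.\qed

\noindent{\bf Proof of Lemma \ref{ratio}:} As $e\cdot\theta=0$, the $\P$-drift of $\Gamma h(R)$ is
$$\Gamma\big[a\,h(R)+\beta Rh'(R)+\tfrac12k^2v(R)^2h''(R)\big].$$
The martingale part is a true martingale, since $\Gamma$ and $R$ have all moments. The process starts at zero and is nonnegative, which gives \eqref{energy}. The case $\Gamma=1$, $h=\log$ gives $\E\int_0^T(1-1/R)^2dt\le2\bar\beta T/k^2$. So $R\to1$ in measure.

Let $\bar R=(R-1)\wedge1$ and $\epsilon>0$. Since $DR$ is a martingale, stopping times $\rho'\le\tau'\le(\rho'+\epsilon)\wedge T$ satisfy $\E[R_{\tau'}|\sF_{\rho'}]\le e^{\bar\beta\epsilon}R_{\rho'}$. By Jensen's inequality,
\begin{equation}\label{short}
\E[\bar R_{\tau'}|\sF_{\rho'}]\le e^{\bar\beta\epsilon}\bar R_{\rho'}+e^{\bar\beta\epsilon}-1.
\end{equation}
Fix $\tau$. As $\sF_0$ is trivial, we may assume $\tau>0$ almost surely. Stopping times of a Brownian filtration can be announced. So there are a stopping time $\rho$ and $u_1>0$, independent of $k$, with $\P(\rho+u_1\le\tau\le\rho+\epsilon)\ge1-\epsilon$. For $u\le u_1$, apply \eqref{short} on $\{\rho+u\le T\}$ with $\rho'=\rho+u$ and $\tau'=(\tau\vee\rho')\wedge(\rho'+\epsilon)$. Averaging over $u$ gives
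$$\E\bar R_\tau\le\epsilon+e^{\bar\beta\epsilon}-1+\frac{e^{\bar\beta\epsilon}}{u_1}\,\E\int_0^T\bar R_t\,dt.$$
Let $k\to\infty$ and then $\epsilon\to0$.\qed

\noindent{\bf Proof of Lemma \ref{verification}:} Here $c$ and $C$ do not depend on $\delta$, while $C_\delta$ may.

\emph{Step 1: a test function.} Let $\delta<1/(\gamma+2)$, $g=\gamma+\delta$ and
$$w(z)=\int_0^1u^{g-1}(1-uz)^2du=\frac1g-\frac{2z}{g+1}+\frac{z^2}{g+2}.$$
This function is positive, decreases on $[0,1+\delta]$, and solves $zw'+gw=(1-z)^2$. Choose a smooth nonincreasing $\omega:[0,\infty)\to[0,1]$ with $\omega(1)=1-\delta$, $\omega'(1)=-1/\delta$ and $\omega=0$ on $[1+\delta,\infty)$. Put
$$q(z)=2\gamma^2(z/2)^\delta w(z)\omega(z),\qquad f(z)=\int_z^\infty q(u)\,\frac{du}u.$$
Then $f$ is bounded, $0<f(1)\le C\delta$, $q'(1)\le-c/\delta$, and
\begin{equation}\label{q}
zq'\le\delta q,\qquad zq'+\gamma q\le2\gamma^2(1-z)^2,\qquad\frac{\gamma-1}{2\gamma^2}\,q(1)=c_\gamma+O(\delta).
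\end{equation}
For $a\in\mathbb R$ and $b>0$ define
$$\Phi(a,b)=a^2f(b/a){\bf 1}_{\{a>0\}}+((b-a)^+)^2-2f(1)a^2.$$
It is homogeneous of degree two. The first term is smooth, because it vanishes for $a\le b/2$. It\^o's formula also applies to the second term, whose second derivatives carry the factor ${\bf 1}_{\{b>a\}}$.

Write $z=b/a$. For $a>0$, the operators $\partial_a$, $\partial_a^2$, $b\partial_b$ and $b^2\partial_b^2$ send the first term to
$$a(2f+q),\qquad2f+3q-zq',\qquad-a^2q,\qquad a^2(q-zq').$$
The second term is nondecreasing and convex in $b$. So \eqref{q} gives
\begin{equation}\label{bb}
b^2\Phi_{bb}+(\gamma+1)b\Phi_b\ge-2\gamma^2(b-a)^2.
\end{equation}
If $b>a$, then $\Phi_{aa}\ge2-4f(1)$. If $b\le a$, then $\Phi_{aa}\ge2f+2q-4f(1)$, where $q\ge c$ on $[\frac12,1]$ and $f\ge c$ on $(0,\frac12]$. Near $z=1$ we have $-zq'\ge c/\delta$. Thus for small $\delta$ there is $r_\delta>0$ with
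\begin{equation}\label{aa}
\Phi_{aa}\ge c\big(1+\delta^{-1}{\bf 1}_{\{|b-a|\le r_\delta b\}}\big).
\end{equation}

\emph{Step 2: the drift.} By \eqref{ito},
$$\frac{d\xi}\xi=\frac1\gamma(\theta+\nu)\cdot d\tW+\frac{(1-\gamma)|\theta|^2+(1+\gamma)|\nu|^2}{2\gamma^2}\,dt.$$
Combine this with \eqref{eta} and Euler's identities for homogeneous functions. The $\P$-drift of $\Phi(X,\xi)$ is then
\begin{align*}
&|\theta|^2\Big[\frac{2\gamma+1}{\gamma^2}\Phi-\frac{\gamma-1}{2\gamma^2}\xi\Phi_b\Big]+\Big(1+\frac1\gamma\Big)\Phi_a\,\theta\cdot\eta+\frac12\Phi_{aa}|\eta|^2\\
&\qquad+\frac{|\nu|^2}{2\gamma^2}\big[\xi^2\Phi_{bb}+(\gamma+1)\xi\Phi_b\big].
\end{align*}
By \eqref{bb}, the bound $1+1/\gamma\le2$ and Young's inequality, this is at least
\begin{equation}\label{low}
|\theta|^2\Theta(X,\xi)+\tfrac14\Phi_{aa}|\eta|^2-k^2V^2,\qquad\Theta=\frac{2\gamma+1}{\gamma^2}\Phi-\frac{\gamma-1}{2\gamma^2}b\Phi_b-\frac{4\Phi_a^2}{\Phi_{aa}}.
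\end{equation}
At $(1,1)$ we have $\Phi=-f(1)<0$, $\Phi_b=-q(1)$ and $|\Phi_a|\le C$. By \eqref{q} and \eqref{aa}, it follows that $\Phi\le0$ and $\Theta\ge(c_\gamma-C\delta)a^2$ in a cone around the ray $a=b$. Outside that cone, $|\Phi|+|\Theta|\le C_\delta(a^2+b^2)\le C_\delta(b-a)^2$. Hence, everywhere,
\begin{equation}\label{cone}
\Phi\le C_\delta(b-a)^2,\qquad\Theta\ge(c_\gamma-C\delta)a^2-C_\delta(b-a)^2.
\end{equation}

\emph{Step 3: integration.} Take $\delta$ so small that $c_\gamma>C\delta$. Choose $t\in[T',T]$ with $\E V_t^2\le\|V\|^2/(T-T')$. Since $\nu$ is bounded, $\sup_u(X_u^2+\xi_u^2)$ is integrable. Localization, with monotone convergence for the term in $\eta$, shows that the expected integral of the lower bound in \eqref{low} over $[0,t]$ is at most
$$\E\Phi(X_t,\xi_t)-\Phi(x,x)\le\frac{C_\delta\|V\|^2}{T-T'}+f(1)x^2.$$
Inserting \eqref{aa} and \eqref{cone} yields \eqref{ver}.\qed

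\end{document}
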